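\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bh}{\hat\beta}
\newcommand{\eps}{\varepsilon}

\title{Greedy Has Optimal Polylogarithmic Regret\\ against Smoothed Adaptive Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A greedy learner gives each arriving individual the option that currently looks best. In linear contextual bandits this rule can fail to learn, but it has sublinear regret once the adversary's contexts are perturbed by Gaussian noise of scale $\sigma$. With $k$ arms, each having its own $d$-dimensional parameter, the best known bound is $\tilde O(\sqrt{kdT}/\sigma)$ after a warm start. We show that, after a warm start of the same order, the plain least-squares greedy algorithm has regret $\tilde O(\min\{\sqrt{kdT},\,kd/(\sigma b)\})$ against any adaptive adversary, where $b$ is the smallest norm of a parameter. For horizons between $\mathrm{poly}(kd/(\sigma b))$ and $e^{1/\sigma^2}$ the bound is $O(kd\ln^{3/2}T/(\sigma b))$, and no algorithm improves on it by more than an absolute constant factor. We also show that the required warm start is $\tilde\Theta(d/(\sigma^4b^2))$ samples per arm. When all arms share one parameter, we prove $O(\ln T)$ regret without a warm start, with a nearly optimal coefficient.
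\end{abstract}

\section{Introduction}

A learner that sees only the outcomes of its own decisions is usually advised to explore, that is, to take some actions it believes to be inferior in order to find out more about them. When the action is a treatment or a loan, the cost of this advice falls on a particular person. It is therefore useful to know how much a learner loses by refusing to explore.

In the worst case it loses a constant amount in every round. \citet{KMRWW} showed that in linear contextual bandits this worst case is fragile. If the contexts chosen by an adversary are slightly perturbed, then the greedy algorithm has regret of order $\sqrt T$. Their bounds, and the later improvements of them, multiply $\sqrt T$ by a negative power of the perturbation size. They establish that a greedy learner eventually learns, but they leave room for an exploring learner to do far better in the same environment. Can it?

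\subsection{Our Results}

We work in the model of \citet{KMRWW} and analyze the same algorithm. In each round an adaptive adversary picks $k$ points in the unit ball of $\mathbb R^d$, and each point receives independent $\mathcal N(0,\sigma^2I)$ noise. Greedy pulls the arm whose reward is largest according to ordinary least squares. Let $L=\ln(ekdT/(\sigma\delta))$. The following bounds hold with probability $1-\delta$.

\begin{enumerate}
\item In the single parameter setting (Section~\ref{sec:single}), with $b=\|\beta\|$ and no initial data, Greedy satisfies, for all $T$ simultaneously,
\[
\Reg(T)\le O\Big(\frac{d\sqrt{\ln(ek/\sigma)}}{\sigma b}\,\ln T\Big)+\tilde O\Big(\frac{d}{\sigma^3b}\Big).
\]
The second term does not depend on $T$. Already for two arms, every algorithm suffers $\Omega(d\ln T/(\sigma b))$, and Greedy can be forced to suffer the second term up to logarithmic factors.

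\item In the multiple parameter setting (Section~\ref{sec:multi}), with $b=\min_i\|\beta_i\|$, a warm start of $\tilde O(d/(\sigma^4b^2))$ samples per arm gives
\[
\Reg(T)\le O\Big(\min\Big\{\sqrt{kdTL},\ \frac{kd\,L^{3/2}}{\sigma b}\Big\}\Big).
\]
This is our main result, Theorem~\ref{thm:multi}. The first bound contains no power of $1/\sigma$. For $\mathrm{poly}(kd/(\sigma b))\le T\le e^{1/\sigma^2}$, the second is optimal up to an absolute constant among \emph{all} algorithms with the same warm start, including the exponent $3/2$ (Theorem~\ref{thm:lb-all}).
\end{enumerate}

We also bound the regret after shorter warm starts. For small $\sigma$, write $\nu=d/(\sigma^4b^2)$. Greedy can be forced into linear regret with $\Theta(\nu/\ln T)$ samples per arm (Theorem~\ref{thm:lb-warm}), so the warm start above is optimal up to logarithmic factors. As in earlier work, regret is counted from the end of the warm start.

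\subsection{Related Work}

The closest works are \citet{KMRWW}, who introduced the model, and \citet{SWB}, who obtained the best previous bounds that we know of against an adaptive adversary. The latter analyze an episodic version of Greedy, and also treat structured parameters, which we do not. For parameters of constant norm, and omitting logarithmic factors, the results compare as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & single parameter & multiple parameter & warm start & warm start\\
 & regret & regret & sufficient & necessary\\
\hline
\cite{KMRWW} & $\sqrt{dT}/\sigma^2$ & $\sqrt{kdT}/\sigma^2$ & $d/\sigma^{12}$ & $1/\sigma^2$\\
\cite{SWB} & $\sqrt{dT}/\sigma$ & $\sqrt{kdT}/\sigma$ & $d/\sigma^4$ & \\
here & $\min\{\sqrt{dT}/\sigma,\ d/\sigma^3\}$ & $\min\{\sqrt{kdT},\ kd/\sigma\}$ & $d/\sigma^4$ & $d/\sigma^4$\\
\hline
\end{tabular}
\end{center}

Rates faster than $\sqrt T$ are known for Greedy when the contexts are independent across rounds. \citet{BBK} prove logarithmic regret for a context shared by all arms, under a margin condition and a diversity condition that makes every arm optimal with constant probability. \citet{KO} prove polylogarithmic regret in the single parameter setting for a broad class of context distributions. \citet{RSVW} show, for a single parameter and i.i.d.\ perturbed contexts, that batched Greedy nearly matches the Bayesian regret of any algorithm, and they derive an $\tilde O(T^{1/3})$ bound. None of these results allows an adversary that aims the contexts at the learner's current errors.

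Several of our tools come from elsewhere. Bounding regret by cumulative squared prediction error is the approach of \citet{AL} and \citet{FR}, whose algorithms randomize in order to make such a bound hold. Our contribution is that a deterministic greedy rule satisfies one under perturbations. The control of least-squares prediction error rests on a recursion of \citet{LW}; see also \cite{APS}. We bound eigenvalues by the small-ball method \cite{Men}, and the order $\sigma^2/\ln k$ of single parameter diversity is due to \cite{SWB}. That rare near-ties lead to logarithmic regret, and that the van Trees inequality gives a converse, is known from \citet{GZ}. Our warm start lower bound starves an underestimated arm, as do the lower bounds in \cite{KMRWW}.

\section{Model and Preliminaries}\label{sec:model}

Throughout, $k\ge2$, $0<\sigma\le1$ and $0<\delta<1$. The letters $C$ and $c$ denote large and small positive absolute constants, which may change between occurrences. We write $\phi$ and $\bar\Phi$ for the standard Gaussian density and upper tail, $u_+=\max\{u,0\}$, and
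\[
L_t=\ln\frac{ekdt}{\sigma\delta}.
\]
In round $t$ the learner sees $x_1^t,\dots,x_k^t\in\mathbb R^d$, pulls an arm $i^t$, and observes $\beta_{i^t}\cdot x^t_{i^t}+\eta^t$. The unknown parameters have norms $b_i=\|\beta_i\|\le1$. Given everything that precedes it, the noise satisfies $\E e^{\lambda\eta^t}\le e^{\lambda^2/2}$ for all real $\lambda$. (A larger noise level reduces to this case by rescaling the rewards.) Define
\[
\rho^t=\max_i\beta_i\cdot x_i^t-\beta_{i^t}\cdot x_{i^t}^t,\qquad \Reg(T)=\sum_{t\le T}\rho^t .
\]

\paragraph{Single Parameter Setting.} All $\beta_i$ equal one vector $\beta$, of norm $b$. Greedy computes one least-squares estimate $\bh_i^t=\bh^t$ from all observations made before round $t$. It starts with no data.

\paragraph{Multiple Parameter Setting.} The $\beta_i$ are unrelated. Greedy computes $\bh_i^t$ by least squares from the observations of arm $i$, which include a \emph{warm start} of $n_i$ samples.

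\medskip
In both settings Greedy pulls the arm maximizing $\bh_i^t\cdot x_i^t$. It uses the minimum-norm least-squares solution and breaks ties toward the lowest index.

\subsection{Perturbed Adversaries}

The contexts are $x_i^t=\mu_i^t+\sigma g_i^t$. The adversary chooses the means $\mu_i^t$ in the unit ball, knowing the parameters and the whole past. The vectors $g_i^t\sim\mathcal N(0,I_d)$ are then drawn independently. Warm start contexts are generated one at a time in the same way. We write $\E_t$ and $\Prob_t$ for conditioning on the past and on the means of round $t$.

Let $V_i^t=\sum xx^\top$ be the Gram matrix of the data behind $\bh_i^t$, and set
\[
\Delta_i^t=\bh_i^t-\beta_i,\qquad Z_i^t=\bh_i^t\cdot x_i^t,\qquad D_i^t=\Delta_i^t\cdot x_i^t,\qquad \hat c_i^t=\max_{j\ne i}Z_j^t .
\]
Thus $Z_i^t$ is the score of arm $i$, $D_i^t$ is the error in that score, and $\hat c_i^t$ is the threshold that the score must beat. Under $\Prob_t$, this threshold is independent of $x_i^t$. In the single parameter setting we write $V^t$ and $\Delta^t$.

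\subsection{Proof Approach and Key Lemmas}

The analyses in \cite{KMRWW,SWB} bound $\rho^t$ by the norms $\|\Delta_i^t\|$. These norms are governed by the least explored direction, which is why they carry powers of $1/\sigma$. We charge regret instead to $(D_{i^t}^t)^2$, the squared error \emph{at the context that is pulled}. These errors sum to about $d\ln T$ per parameter, however badly conditioned the design is.

The first step assigns each mistake to a single arm.

\begin{lemma}\label{lem:charge}
Let $A_i^t=2|D_i^t|\,\ind{|Z_i^t-\hat c_i^t|\le2|D_i^t|}$. Then $\rho^t\le\max_iA_i^t$.
\end{lemma}
\begin{proof}
Drop the index $t$. Suppose Greedy pulls $I$ while $J\ne I$ is optimal, and let $i\in\{I,J\}$ have the larger $|D_i|$. Then $\rho+(Z_I-Z_J)=D_I-D_J\le2|D_i|$, and both terms on the left are nonnegative. Since $\hat c_J=Z_I$ and $Z_J\le\hat c_I\le Z_I$, we also have $|Z_i-\hat c_i|\le Z_I-Z_J$.
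\end{proof}

The next lemma is the core of the argument. An arm is charged only when its score is near the threshold. With comparable probability the score lands slightly above the threshold, and then the arm is pulled at a context with a comparable error. The lemma involves one arm only, and it applies even if that arm is almost never pulled.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $x\sim\mathcal N(\mu,\sigma^2I)$ with $\|\mu\|\le1$. Let $r\ge1$, $R=1+\sigma r$, $b=\|\beta\|>0$, and
$\|\bh-\beta\|\le\eps\le b\min\{1,\sigma r\}/20$.
Put $Z=\bh\cdot x$ and $D=(\bh-\beta)\cdot x$. For every real $\hat c$,
\[
\E\big[|D|\,\ind{|Z-\hat c|\le2|D|}\big]
\le\frac{C}{\sigma b}\Big(r\,e^{19rR\eps/(\sigma b)}\,\E\big[\min\{D^2,(3R\eps)^2\}\ind{Z>\hat c}\big]+e^{-r^2/4}\eps^2\Big).
\]
\end{lemma}
\begin{proof}
Let $s=\sigma\|\bh\|\ge\frac{19}{20}\sigma b$ and $\alpha=\eps/s$, so that $\alpha\le r/19$ and $\sigma\alpha\le1/19$. Put $G=(Z-\E Z)/s$ and $z=(\hat c-\E Z)/s$. There is a standard Gaussian $H$, independent of $G$, such that
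\[
D/s=a_0+a_1G+a_2H,\qquad |a_0|\le\alpha,\quad |a_1|,|a_2|\le\sigma\alpha .
\]
Condition on $H$, and write $D/s=w+a_1(G-z)$ with $w=a_0+a_1z+a_2H$. The event $|Z-\hat c|\le2|D|$ implies $|G-z|\le2|w|+\frac2{19}|G-z|$. On this event, therefore, $|G-z|\le3|w|$ and $|D|\le2s|w|$. Hence
\begin{equation}\label{eq:F}
F(H):=\E\big[|D|\ind{|Z-\hat c|\le2|D|}\mid H\big]\le12sw^2\,\phi\big((|z|-3|w|)_+\big).
\end{equation}

\emph{Case 1: $|z|>2\max\{r,|H|\}$.} Here $3|w|\le3(r+|z|+|H|)/19\le|z|/3$ and $|w|\le2\alpha|z|$. So
$F(H)\le Cs\alpha^2z^2e^{-2z^2/9}\le Cs\alpha^2e^{-z^2/16}\le Cs\alpha^2e^{-r^2/4}$.

\emph{Case 2: $|H|>r$ and $|z|\le2|H|$.} Here $|w|\le4\alpha|H|$. This case contributes at most $Cs\alpha^2\,\E[H^2\ind{|H|>r}]\le Cs\alpha^2e^{-r^2/4}$ to $\E F(H)$.

\emph{Case 3: $|H|\le r$ and $|z|\le2r$.} Here $|w|\le\alpha(1+3\sigma r)\le3R\alpha$, so \eqref{eq:F} gives
\[
F(H)\le12sw^2\phi(z)e^{3|w||z|}\le12sw^2\phi(z)e^{18rR\alpha}.
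\]
Let $h=1/(3r)$. For $G\in(z,z+h)$ we have $Z>\hat c$, $\phi(G)\ge\phi(z)/e$, and $|D|\le s\alpha(2+3\sigma r)\le3R\eps$. Completing the square shows that $\int_0^h(w+a_1u)^2du\ge hw^2/4$. Therefore
\[
\E\big[\min\{D^2,(3R\eps)^2\}\ind{Z>\hat c}\mid H\big]\ge\frac{s^2w^2\phi(z)}{12er},
\]
and $F(H)$ is at most $(Cr/s)e^{18rR\alpha}$ times the left side.

Now average over $H$, using $s\alpha^2=\eps^2/s$ and $18\alpha\le19\eps/(\sigma b)$.
\end{proof}

Diversity of the pulled contexts is still needed, mainly to keep the estimates accurate enough for Lemma~\ref{lem:exchange}. The remaining two lemmas are proved in Appendix~\ref{app:proofs}.

\begin{lemma}[Diversity]\label{lem:div}
For every unit vector $u$, the event $|u\cdot x|\ge\tau$ has probability at least $1/2$ in each of the following cases.
\begin{enumerate}
\item[(a)] $x$ is a warm start context, conditioned on the past, and $\tau=\sigma/2$.
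\item[(b)] $x=x_{i^t}^t$ under $\Prob_t$ in the single parameter setting, and $\tau=\sigma/(16\sqrt{\ln(2k)})$.
\item[(c)] $x=x_i^t$ under $\Prob_t(\,\cdot\mid i^t=i)$, and $\tau=\sigma^2/25$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Least squares]\label{lem:ols}
Run least squares on adaptively chosen contexts $x_1,x_2,\dots$ with noise as above. Let $V_m$ and $\Delta_m$ be the Gram matrix and the estimation error after $m$ samples. Each of the following holds with probability $1-\delta$.
\begin{enumerate}
\item[(a)] For a fixed $\lambda>0$ and all $m$ with $V_m\succeq\lambda I$,
\[
\Delta_m^\top V_m\Delta_m\le4d\ln(1+\tr V_m/\lambda)+16\ln(1/\delta).
\]
\item[(b)] For a fixed $n$, if $V_n$ is invertible, then for all $m>n$,
\[
\sum_{j=n+1}^m\frac{(\Delta_{j-1}\cdot x_j)^2}{1+x_j^\top V_{j-1}^{-1}x_j}
\le2\Delta_n^\top V_n\Delta_n+4d\ln\frac{\tr V_m}{\lmin(V_n)}+16\ln(1/\delta).
\]
\end{enumerate}
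\end{lemma}

\section{Single Parameter Setting}\label{sec:single}

Here the perturbations make the estimate accurate without any initial data. We first bound the regret of a round with an accurate estimate, and then bound the time needed to reach that accuracy. Let $\kappa=\ln(ek/\sigma)$.

\subsection{Regret framework}

\begin{lemma}\label{lem:single-round}
If $b>0$ and $\|\Delta^t\|\le\sigma b/(20\kappa)$, then
$\displaystyle \E_t\rho^t\le\frac{C\sqrt\kappa}{\sigma b}\,\E_t\min\{(D_{i^t}^t)^2,1\}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:exchange} to each arm, conditionally on $\hat c_i^t$, with $r=\sqrt{8\kappa}$ and $\eps=\|\Delta^t\|$. Its hypothesis holds. Since $R\le2r$, we have $rR\eps\le\sigma b$ and $3R\eps\le1$. The event $Z_i^t>\hat c_i^t$ implies $i^t=i$. Summing over arms and using Lemma~\ref{lem:charge} gives
\[
\E_t\rho^t\le\frac C{\sigma b}\Big(\sqrt\kappa\,\E_t\min\{(D_{i^t}^t)^2,1\}+\frac{\sigma^2\eps^2}{k}\Big).
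\]
By Lemma~\ref{lem:div}(b) in the direction of $\Delta^t$, the expectation on the right is at least $c\sigma^2\eps^2/\ln(2k)$. It therefore absorbs the last term.
\end{proof}

\subsection{Convergence and the regret bound}

\begin{lemma}\label{lem:single-conv}
With probability $1-\delta/2$, for all $i$ and $t$ we have $\|x_i^t\|\le C\sqrt{dL_t}$ and $\rho^t\le C\sqrt{L_t}\min\{1,\|\Delta^t\|\}$, and for all $t\ge t_0:=CdL_1$,
\[
\lmin(V^t)\ge\frac{c\sigma^2t}{L_1},\qquad(\Delta^t)^\top V^t\Delta^t\le CdL_t,\qquad\|\Delta^t\|^2\le\frac{CdL_1L_t}{\sigma^2t}.
\]
\end{lemma}
\begin{proof}
Allot failure probability $c\delta/t^2$ to round $t$. Gaussian tail bounds give $\|x_i^t\|\le C\sqrt{dL_t}$, $|\beta\cdot x_i^t|\le C\sqrt{L_t}$ and $|D_i^t|\le C\sqrt{L_t}\|\Delta^t\|$ for all $i$. With Lemma~\ref{lem:charge}, this bounds $\rho^t$.

For each $t$, apply Lemma~\ref{lem:eig} with $K=C\sqrt{dL_t}$ and with $\tau$ from Lemma~\ref{lem:div}(b). It requires $t-1\ge CdL_t$, which holds for $t\ge t_0$ if the constant in $t_0$ is large enough. This gives the eigenvalue bound. Lemma~\ref{lem:ols}(a), with $\lambda=c\sigma^2/L_1$ and failure probability $\delta/4$, gives the second bound. The third follows from the first two.
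\end{proof}

\begin{theorem}\label{thm:single}
In the single parameter setting, the following hold with probability $1-\delta$ for all $T$ simultaneously. First, $\Reg(T)\le CL_T^{3/2}\sqrt{dT}/\sigma$. Second, if $b>0$ and $\Gamma=\ln(ekd/(\sigma b\delta))$, then
\[
\Reg(T)\le\frac{Cd\sqrt{\ln(ek/\sigma)}}{\sigma b}\,\ln T+\frac{Cd\,\Gamma^{7/2}}{\sigma^3b}.
\]
\end{theorem}
\begin{proof}
Work on the event of Lemma~\ref{lem:single-conv}. The rounds before $t_0$ cost at most $C\sqrt{L_T}\min\{t_0,T\}\le CL_T\sqrt{dT}$. Each later round costs at most $CL_T^{3/2}\sqrt{d/t}/\sigma$. Summing proves the first bound.

Let $t_1=\lceil C_1d\Gamma^4/(\sigma^4b^2)\rceil$ for a large absolute constant $C_1$. The first bound gives $\Reg(t_1)\le Cd\Gamma^{7/2}/(\sigma^3b)$. Moreover $L_{t_1}\le C\Gamma\ln C_1$, and both $L_t/t$ and $L_t^2/t$ decrease for $t\ge t_1$. So for $C_1$ large enough, Lemma~\ref{lem:single-conv} shows that every $t\ge t_1$ satisfies
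\begin{equation}\label{eq:late}
\|\Delta^t\|\le\frac{\sigma b}{20\kappa},\qquad\rho^t\le1,\qquad\|x_{i^t}^t\|^2\le\lmin(V^t).
\end{equation}
Let $\chi_t$ be the indicator of the first inequality; it is known before round $t$. Apply the first part of Lemma~\ref{lem:sums} to $\chi_t\min\{\rho^t,1\}$ and the second part to $\chi_t\min\{(D^t_{i^t})^2,1\}$, each with failure probability $\delta/6$. With Lemma~\ref{lem:single-round} and \eqref{eq:late}, this gives
\[
\sum_{t=t_1}^T\rho^t\le\frac{C\sqrt\kappa}{\sigma b}\Big(\sum_{t=t_1}^T(D_{i^t}^t)^2+\ln\frac6\delta\Big).
\]
Finally apply Lemma~\ref{lem:ols}(b) from round $t_1$, with failure probability $\delta/6$. Its denominators are at most $2$ by \eqref{eq:late}. So the sum on the right is at most $CdL_T\le Cd(\Gamma+\ln T)$.
\end{proof}

\begin{remark}
The first bound is the rate of \cite{SWB}, here without episodes. It covers parameters of very small norm. The improvement is the second bound.
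\end{remark}

\section{Multiple Parameter Setting}\label{sec:multi}

An arm's estimate now changes only when that arm is pulled, so its initial accuracy has to come from the warm start. Fix a horizon $T\ge k$, assume every $b_i>0$, and put
\[
L=L_T,\qquad r=2\sqrt L,\qquad R=1+\sigma r,\qquad\Lambda=\ln\frac{ekdR}{\sigma\delta},\qquad n_i^*=\frac{R^2d\Lambda}{\sigma^4b_i^2}.
\]
Note that $\Lambda\le CL$. Let $S_i=\{t\le T:i^t=i\}$.

\subsection{Diversity preserves the warm start}

Adaptively chosen data can make a least-squares estimate worse. The next lemma limits the damage.

\begin{lemma}\label{lem:multi-conv}
Suppose $n_i\ge Cd\Lambda$ for all $i$. With probability $1-\delta/2$, for all $i$ and all $t\le T$,
\begin{gather*}
\|x_i^t\|\le2\sqrt dR,\qquad|D_i^t|\le R\|\Delta_i^t\|,\qquad\|\Delta_i^t\|\le\eps_i:=C\sqrt{\frac{d\Lambda}{\sigma^2n_i}},\\
\lmin(V_i^1)\ge\frac{\sigma^2n_i}{64},\qquad(\Delta_i^1)^\top V_i^1\Delta_i^1\le Cd\Lambda,\qquad\ln\frac{\tr V_i^{T+1}}{\lmin(V_i^1)}\le CL.
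\end{gather*}
\end{lemma}
\begin{proof}
By Gaussian concentration, the first two claims fail with probability at most $3kTe^{-r^2/2}\le\delta/4$. For each arm we use four further events, each with failure probability $\delta/(16k)$. Let $K^2=32kdR^2/\delta$, and let $N$ be the number of times Greedy has pulled arm $i$ before round $t\le T+1$.

First, warm start contexts have $\E\|x\|^2\le2d$. Markov's inequality gives $\tr V_i^1\le K^2n_i$, and hence $\tr V_i^t\le K^2(n_i+N)$.

Second, Lemmas~\ref{lem:div}(a) and~\ref{lem:eig} give $\lmin(V_i^1)\ge\lambda:=\sigma^2n_i/64$. With the trace bound, this also proves the last claim.

Third, apply Lemmas~\ref{lem:div}(c) and~\ref{lem:eig} to Greedy's pulls of arm $i$. They give $\lmin(V_i^t)\ge c\sigma^4N$ whenever $N\ge n_i$. So with $y=\max\{1,\sigma^2N/n_i\}$ we always have
\[
\lmin(V_i^t)\ge c\sigma^2n_iy,\qquad\tr V_i^t/\lambda\le128K^2y/\sigma^4 .
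\]

Fourth, Lemma~\ref{lem:ols}(a) gives $(\Delta_i^t)^\top V_i^t\Delta_i^t\le Cd(\Lambda+\ln y)$, where a round in which $i$ is not pulled counts as a zero context. For $t=1$ we have $y=1$, which gives the fifth claim. For general $t$, divide by $\lmin(V_i^t)$ and use $(\Lambda+\ln y)/y\le\Lambda$ to obtain the third.
\end{proof}

\subsection{Charging regret to prediction error}

For a large absolute constant $C_0$, assume from now on that
\begin{equation}\label{eq:warm}
n_i\ge C_0\,n_i^*\max\{\sigma^2,1/L\}\qquad\text{for all }i.
\end{equation}
Define
\[
B_i=3R\eps_i=C\sigma b_i\sqrt{n_i^*/n_i},\qquad M_i=\frac{C\sqrt L}{\sigma b_i}\exp\Big(C\sqrt{Ln_i^*/n_i}\Big).
\]
Condition \eqref{eq:warm} implies the hypothesis of Lemma~\ref{lem:multi-conv}. It also implies $B_i\le b_i\min\{1,\sigma r\}/20$ and $4dR^2\le\sigma^2n_i/64$.

\begin{lemma}\label{lem:multi-charge}
With probability $1-\delta$, every arm has $\sum_{t\in S_i}(D_i^t)^2\le CdL$, and
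\[
\Reg(T)\le C+C\sum_{i=1}^k\Big(M_i\sum_{t\in S_i}\min\{(D_i^t)^2,B_i^2\}+(M_iB_i+1)B_iL\Big).
\]
\end{lemma}
\begin{proof}
We use the event of Lemma~\ref{lem:multi-conv} and three more events per arm, each with failure probability $\delta/(6k)$. The first claim is Lemma~\ref{lem:ols}(b), started at the end of the warm start. Its denominators are at most $2$, because $\|x_i^t\|^2\le4dR^2\le\lmin(V_i^1)$.

For the second claim, let $\chi_i^t=\ind{\|\Delta_i^t\|\le\eps_i}$, which is known before round $t$, and put
\[
U_i^t=\chi_i^t\min\{A_i^t,B_i\},\qquad W_i^t=\chi_i^t\min\{(D_i^t)^2,B_i^2\}\ind{i^t=i}.
\]
Lemma~\ref{lem:exchange}, applied conditionally on $\hat c_i^t$ with $\eps=\eps_i$, gives
\[
\E_tU_i^t\le M_i\,\E_tW_i^t+\frac{Ce^{-L}\eps_i^2}{\sigma b_i}\le M_i\,\E_tW_i^t+\frac C{kT}.
\]
Apply the first part of Lemma~\ref{lem:sums} to $U_i^t\in[0,B_i]$ and the second part to $W_i^t\in[0,B_i^2]$. Then
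\[
\sum_tU_i^t\le4M_i\sum_tW_i^t+C(M_iB_i^2+B_i)L+C/k .
\]
On the event of Lemma~\ref{lem:multi-conv} we have $\chi_i^t=1$ and $A_i^t\le2R\eps_i\le B_i$, so $U_i^t=A_i^t$. Sum over arms and apply Lemma~\ref{lem:charge}.
\end{proof}

\subsection{General result}

\begin{theorem}\label{thm:multi}
In the multiple parameter setting, suppose the warm start satisfies \eqref{eq:warm}. Against any $\sigma$-perturbed adaptive adversary, with probability $1-\delta$,
\begin{equation}\label{eq:tradeoff}
\Reg(T)\le\frac{CdL^{3/2}}{\sigma}\sum_{i=1}^k\frac1{\|\beta_i\|}\exp\Big(C\sqrt{Ln_i^*/n_i}\Big).
\end{equation}
If $n_i\ge C_0Ln_i^*$ for all $i$, then with probability $1-\delta$,
\begin{equation}\label{eq:main}
\Reg(T)\le C\min\Big\{\sqrt{kdTL},\ \frac{dL^{3/2}}{\sigma}\sum_{i=1}^k\frac1{\|\beta_i\|}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Since $B_i\le1\le M_i$, Lemma~\ref{lem:multi-charge} gives $\Reg(T)\le CdL\sum_iM_i$. This is \eqref{eq:tradeoff}, and it implies the second bound in \eqref{eq:main}.

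When $n_i\ge C_0Ln_i^*$, we have $B_i\le C\sigma b_i/\sqrt L$ and $M_iB_i\le C$. Now use $\min\{D^2,B_i^2\}\le B_i|D|$ in Lemma~\ref{lem:multi-charge}, followed by the Cauchy--Schwarz inequality:
\[
\Reg(T)\le C\sum_{t\le T}|D_{i^t}^t|+Ck\sqrt L\le C\sqrt{T\cdot kdL}+Ck\sqrt L .
\]
The last term is dominated because $T\ge k$.
\end{proof}

\begin{remark}
In the low perturbation regime of \cite{KMRWW}, namely $\sigma=O(1/\sqrt{d\ln(Tkd/\delta)})$, we have $L=O(\sigma^{-2})$ and $R=O(1)$. So $O(d\ln(kd/(\sigma\delta))/(\sigma^6b_i^2))$ samples suffice for \eqref{eq:main}. This number does not depend on $T$ and is smaller than the one required there. Also, the warm start of an arm depends only on that arm's own norm.
\end{remark}

\section{Lower Bounds}\label{sec:lb}

In this section $d\ge2$ and the reward noise is standard Gaussian. We first show that exploration cannot improve on the bounds above. We then show that Greedy needs its warm start, and its additive term in the single parameter setting.

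\subsection{Arbitrary algorithms}

The first lemma measures the cost of confusing two parameters.

\begin{lemma}\label{lem:two}
Let $r\ge1$, $0\le u\le2r$, and $\theta,\theta'\in\mathbb R^{d-1}$ with norms at most $1/r$. For $(G,H)\sim\mathcal N(0,I_d)$,
\[
\E\big[\min\{G+\theta\cdot H-u,\ u-G-\theta'\cdot H\}_+\big]\ge c\,\phi(u)\|\theta-\theta'\|^2 .
\]
\end{lemma}
\begin{proof}
Let $y=\theta\cdot H$, $y'=\theta'\cdot H$ and $\mathcal F=\{|y|,|y'|\le3/r\}$. Then $\Prob(\mathcal F^c)\le4\bar\Phi(3)<0.01$. As a function of $G$, the integrand is a tent of area $(y-y')_+^2/4$. On $\mathcal F$ it is supported within $3/r$ of $u$, where $\phi\ge e^{-11}\phi(u)$. By the symmetry $H\mapsto-H$ and Cauchy--Schwarz,
\[
\E[(y-y')_+^2\mathbf 1_{\mathcal F}]=\tfrac12\E[(y-y')^2\mathbf 1_{\mathcal F}]\ge\tfrac12\|\theta-\theta'\|^2\big(1-\sqrt{3\Prob(\mathcal F^c)}\big).\qedhere
\]
\end{proof}

We use the van Trees inequality \cite{GL}. It applies to a smooth model with a scalar parameter whose smooth prior density vanishes at the endpoints of its support. It states that every estimator has mean squared error at least $1/(J+J_0)$, where $J$ is the prior-averaged Fisher information of the data and $J_0$ is the Fisher information of the prior.

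Let $\Pi_r$ be the prior on $\mathbb R^{d-1}$ with independent coordinates of density $a^{-1}\cos^2(\pi v/(2a))$ on $[-a,a]$, where $a=1/(r\sqrt d)$. Then $\|\theta\|\le1/r$ and $J_0=\pi^2r^2d$. Let $\theta'$ be a conditionally independent draw from the posterior, so that $\E\|\theta-\theta'\|^2$ is twice the mean squared error of the posterior mean. Applying the inequality to each coordinate with the others fixed, and then Jensen's inequality, gives
\begin{equation}\label{eq:vt}
\E\|\theta-\theta'\|^2\ge\frac{2(d-1)^2}{\mathcal J+\pi^2r^2d^2},
\end{equation}
where $\mathcal J$ is the averaged trace of the Fisher information matrix. Suppose $\beta=b(1,\theta)$ is observed at adaptively selected contexts $\sigma(G,H)$. The score is then the martingale $\sigma b\sum\eta H$, so $\mathcal J=\sigma^2b^2\,\E\sum\|H\|^2$, with the sum taken over the observations.

\begin{theorem}\label{thm:lb-all}
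Let $0<b\le1/2$, $n\ge0$ and $T\ge(ekd(n+1)/(\sigma b))^C$. For every algorithm there are fixed means, and parameters with norms in $[b,2b]$, for which the following hold.
\begin{enumerate}
\item[(a)] In the multiple parameter setting with $n$ warm start samples per arm, if $T\le e^{1/\sigma^2}$, then
\[
\E\,\Reg(T)\ge c\,\frac{kd\ln^{3/2}T}{\sigma b}.
\]
\item[(b)] In the single parameter setting with $k=2$, $\E\,\Reg(T)\ge cd\ln T/(\sigma b)$.
\end{enumerate}
\end{theorem}

The instance for (a) has one known arm and $k-1$ arms that are optimal only after an unusually large perturbation. That far into the Gaussian tail, an arm that wins does so narrowly. This is the source of the extra factor $\sqrt{\ln T}$.

\begin{proof}
For $C$ large, each of $k,d,n,1/\sigma,1/b$ and $\ln T$ is at most $T^{1/200}$. It suffices to bound the regret averaged over a prior. We include the algorithm's random seed in the history.

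(a) Let $r=\frac12\sqrt{\ln T}$ and $p=e^{-r^2}/r=T^{-1/4}/r$. Arm $k$ has $\beta_k=be_1$ and mean $2r\sigma e_1$, which lies in the unit ball. Each arm $i<k$ has mean $0$ and $\beta_i=b(1,\theta_i)$, with independent $\theta_i\sim\Pi_r$. The warm start uses the same means. Write $g_i=(G_i,H_i)$. In units of $\sigma b$, the expected rewards are
\[
U=2r+G_k\ \text{ for arm }k,\qquad Y_i=G_i+\theta_i\cdot H_i\ \text{ for }i<k .
\]
We may assume $\E\,\Reg(T)\le kd\ln^{3/2}T/(\sigma b)$, since otherwise there is nothing to prove.

\emph{Little information is collected.} Call a pull of arm $i<k$ \emph{cheap} if $Y_i\ge U-1/r$, that is, if $\xi:=Y_i-G_k\ge2r-1/r$. Given $\theta_i$, the variable $\xi$ is a centered Gaussian with variance in $[2,2+r^{-2}]$. The standardized threshold $\zeta$ therefore satisfies $\zeta^2\ge2r^2-3$ and $r/2\le\zeta\le2r$. Gaussian tail bounds give $\Prob(\xi\ge2r-1/r)\le Cp$ and $\E[\xi^2\ind{\xi\ge2r-1/r}]\le Cr^2p$. Gaussian conditioning gives $\E[\|H_i\|^2\mid\xi,\theta_i]\le d+\xi^2/r^2$. So cheap pulls contribute at most $Cdp$ per round to $\E\sum\|H_i\|^2$.

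Every other pull of arm $i$ costs at least $\sigma b/r$. The expected number of such pulls is thus at most $kd\ln^2T/(\sigma b)^2\le T^{1/20}$. A chi-square tail bound gives $T\,\E[\|H_i\|^2\ind{\|H_i\|^2>T^{1/20}}]\le1$, so these pulls contribute at most $2T^{1/10}$ in total. The warm start contributes at most $dn$.

For $\sqrt T\le t\le T$ we have $\sigma^2b^2dpt\ge T^{1/5}$, so the denominator in \eqref{eq:vt} is at most $C\sigma^2b^2dpt$. If $\theta'=(\theta_i')_{i<k}$ is drawn from the posterior before round $t$, it follows that
\begin{equation}\label{eq:post}
\E\|\theta_i-\theta_i'\|^2\ge\frac{cd}{\sigma^2b^2pt}\qquad(i<k).
\end{equation}

\emph{Uncertainty causes regret.} Let $\rho(\theta,j)$ be the regret of pulling $j$ in round $t$ under $\theta$. Given the history and the current contexts, $\theta$ and $\theta'$ have the same law. Hence
\[
2\E\rho^t\ge\E\min_j\big[\rho(\theta,j)+\rho(\theta',j)\big].
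\]
For $i<k$, let $\mathcal E_i$ be the event that $U\in[r,r+1]$, $Y_i>U$, and $Y_j<U$ for all $j\notin\{i,k\}$. These events are disjoint. Any pull $j\ne i$ loses at least $Y_i-U$ under $\theta$. The pull $j=i$ loses at least $U-Y_i'$ under $\theta'$, where $Y_i'=G_i+\theta_i'\cdot H_i$. So on $\mathcal E_i$ the minimum is at least $\sigma b\min\{Y_i-U,U-Y_i'\}_+$.

Condition on $\theta$, $\theta'$ and $U=u\in[r,r+1]$. The requirement on the other $Y_j$ is independent of $g_i$, and it has probability at least $1-\frac k2e^{-r^2/4}\ge\frac12$. Also $\int_r^{r+1}\phi(u-2r)\phi(u)\,du\ge ce^{-r^2}=crp$. Lemma~\ref{lem:two} and \eqref{eq:post} now give
\[
\E\rho^t\ge c\,\sigma b\,rp\sum_{i<k}\E\|\theta_i-\theta_i'\|^2\ge\frac{c\,rkd}{\sigma b\,t}.
\]
Sum over $\sqrt T\le t\le T$.

(b) Let both means be $0$, and let $\beta=b(1,\theta)$ with $\theta\sim\Pi_1$. Before round $t$ we have $\mathcal J\le2\sigma^2b^2dt$. So for $t\ge\sqrt T$, \eqref{eq:vt} gives $\E\|\theta-\theta'\|^2\ge cd/(\sigma^2b^2t)$. The gap between the arms is $\sqrt2\sigma b(G+\theta\cdot H)$ for a standard Gaussian $(G,H)$. The same comparison of $\theta$ and $\theta'$, with Lemma~\ref{lem:two} at $u=0$, gives $\E\rho^t\ge cd/(\sigma bt)$. Sum as before.
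\end{proof}

\begin{remark}
Let $(ekd/(\sigma b))^{C}\le T\le e^{1/\sigma^2}$ for a sufficiently large $C$, and let the norms lie in $[b,2b]$. Take $\delta=T^{-3}$ and the warm start required for \eqref{eq:main} at norm $b$. Then $L=O(\ln T)$, and the hypothesis of Theorem~\ref{thm:lb-all} holds. Since $\E\,\Reg(T)^2\le CkT^2$, the failure event adds only $O(1)$ to Greedy's expected regret. The minimax expected regret is therefore $\Theta(kd\ln^{3/2}T/(\sigma b))$, and Greedy attains it.
\end{remark}

\subsection{The greedy algorithm}

Let $P$ be the projection orthogonal to $e_1$. In both constructions below the true parameter is $be_1$, and the adversary moves one context in the direction of $-P\Delta$. This lowers the estimated reward of that arm without changing its true reward.

\begin{lemma}\label{lem:iid}
After $n\ge Cd$ samples with i.i.d.\ $\mathcal N(0,\sigma^2I)$ contexts, with probability at least $0.9$ the least-squares error satisfies $c\sqrt{d/n}/\sigma\le\|P\Delta\|\le\|\Delta\|\le C\sqrt{d/n}/\sigma$.
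\end{lemma}
\begin{proof}
With probability $1-2e^{-u^2/2}$, the singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt n$ \cite{DS}. So with probability $0.98$ the eigenvalues of $V$ lie in $[\sigma^2n/4,4\sigma^2n]$. Given such a design, $\Delta\sim\mathcal N(0,V^{-1})$. Thus $4\sigma^2n\|P\Delta\|^2$ stochastically dominates $\chi^2_{d-1}$, and $\sigma^2n\|\Delta\|^2/4$ is dominated by $\chi^2_d$. Each of the events $\chi^2_{d-1}\ge cd$ and $\chi^2_d\le Cd$ has probability at least $0.98$.
\end{proof}

\begin{theorem}\label{thm:lb-warm}
Let $0<b\le1$, $T\ge C$, $\sigma^2\ln T\ln(ed/\sigma)\le c$ and $\nu=d/(\sigma^4b^2)$. Suppose each arm has $n$ warm start samples, where $Cd\ln(ed/\sigma)\le n\le c\nu\ln T$. There is a two-armed multiple parameter instance with $\|\beta_1\|=\|\beta_2\|=b$ on which, with probability at least $1/2$, Greedy has
\[
\Reg(T)\ge c\,\sigma b\min\Big\{T,\ \frac{\exp\big(c\sqrt{\nu\ln T/n}\big)}{\sqrt{\ln T}}\Big\}.
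\]
In particular, $\Reg(T)\ge c\sigma bT$ when $n\le c\nu/\ln T$.
\end{theorem}
\begin{proof}
Let $\beta_1=\beta_2=be_1$, and let all warm start means be $0$. Let $\eps=c\sqrt{d/n}/\sigma$ be the lower bound in Lemma~\ref{lem:iid}. Define $z$ by $\bar\Phi(z)=1/(10T)$, so that $z=\Theta(\sqrt{\ln T})$. Put
\[
h=\frac{\eps}{2\sqrt2\sigma b}=c\sqrt{\nu/n},\qquad y=(z-h)_+ .
\]
In every round after the warm start the adversary plays $\mu_1=-P\Delta_1^1/\|P\Delta_1^1\|$ and $\mu_2=\sqrt2\sigma ye_1$.

With probability $0.9$ we have $\|P\Delta_1^1\|\ge\eps$. Apply Lemma~\ref{lem:multi-conv} with $\delta=1/5$, noting that $R\le C$ under our assumption on $\sigma$. With probability $0.9$, all $\|\Delta_i^t\|$ are at most $\bar\eps:=C\eps\sqrt{\ln(ed/\sigma)}$. The same assumption gives $2\sqrt2\sigma z\bar\eps\le\eps/2$.

Consider a round in which these bounds hold and arm 1 has not yet been pulled. Under $\Prob_t$, the difference $Z_2^t-Z_1^t$ is Gaussian. Its mean is at least $\eps+\sqrt2\sigma y(b-\bar\eps)$, and its standard deviation is at most $\sqrt2\sigma(b+\bar\eps)$. The mean exceeds $z$ standard deviations by at least
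\[
\eps-\sqrt2\sigma b(z-y)-2\sqrt2\sigma z\bar\eps\ge0 .
\]
So arm 1 is pulled in this round with probability at most $1/(10T)$. Altogether, with probability at least $0.7$, arm 1 is never pulled.

On that event the regret is $\sqrt2\sigma b\sum_t(N_t-y)_+$, where the $N_t=e_1\cdot(g_1^t-g_2^t)/\sqrt2$ are i.i.d.\ standard Gaussians. If $h\ge z$, then $y=0$, and the sum is at least $cT$ with probability $0.9$.

Suppose instead that $h<z$. The upper bound on $n$ makes $hz$ at least a large constant. For $0\le a\le z$, shifting the integral gives $\bar\Phi(z-a)\ge e^{az/2}\bar\Phi(z)$. Taking $a=h-1/z$ shows that the number of rounds with $N_t\ge y+1/z$ is binomial with mean at least $\frac1{10}e^{(hz-1)/2}\ge40$. By Chebyshev's inequality, it is at least half its mean with probability $0.9$. Each such round costs at least $\sigma b/z$.
\end{proof}

\begin{remark}
The exponential factor in \eqref{eq:tradeoff} thus has the right form. When $T\ge ed/\sigma$ and $\delta$ is constant, the two exponents differ by a factor $O(\sqrt{\ln(ed/\sigma)})$. We do not close this gap, or the gap between the prefactors.
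\end{remark}

Finally, we show that the additive term in Theorem~\ref{thm:single} is needed.

\begin{theorem}\label{thm:lb-single}
Let $0<b\le1$ and $z=4\sqrt{\ln(ed/(\sigma b))}$, and suppose $\sigma z\le c$. There is a two-armed single parameter instance with $\|\beta\|=b$ on which Greedy has $\E\,\Reg(T)\ge cd/(\sigma^3bz)$ for all $T\ge d/(\sigma^4b^2)$.
\end{theorem}
\begin{proof}
Let $\beta=be_1$, $\eps=12\sigma bz$ and $m=\lfloor c_1d/(\sigma^4b^2z^2)\rfloor$. Call round $t$ \emph{exposed} if $\|P\Delta^t\|\ge\eps$ and $\|\Delta^t\|\le b$. The adversary always plays $\mu_1^t=0$. In exposed rounds it plays
\[
\mu_2^t=-\frac{P\Delta^t}{2\|P\Delta^t\|}+\frac{\eps}{8b}e_1 .
\]
In other rounds it plays $\mu_2^t=-\bh^t/\|\bh^t\|$, or $0$ if $\bh^t=0$, in which case the tie goes to arm 1.

In an exposed round, $Z_2^t-Z_1^t$ has mean at most $-\eps/4=-3\sigma bz$ and standard deviation at most $2\sqrt2\sigma b$. In any other round with $\bh^t\ne0$, its mean is $1/(\sqrt2\sigma)\ge z$ standard deviations below zero. So with probability at least $1-m\bar\Phi(z)\ge0.9$, the first $m$ rounds coincide with a run in which arm 1 is always pulled.

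That run has an i.i.d.\ design. Choose $c_1$ small, and then the constant in $\sigma z\le c$ small. By Lemma~\ref{lem:iid}, each round in $(m/2,m]$ of that run is exposed with probability at least $0.9$. In an exposed round, pulling arm 1 costs at least $\eps/8$ with probability $1/2$. So in the actual run, each of these rounds costs at least $\eps/8$ with probability at least $0.45-0.1$. The expected regret is at least $cm\eps\ge cd/(\sigma^3bz)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Abe and Long(1999)]{AL} N.~Abe and P.~Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.
\bibitem[Bastani et~al.(2021)]{BBK} H.~Bastani, M.~Bayati, and K.~Khosravi. Mostly exploration-free algorithms for contextual bandits. \emph{Management Science}, 2021.
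\bibitem[Davidson and Szarek(2001)]{DS} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Foster and Rakhlin(2020)]{FR} D.~Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Gill and Levit(1995)]{GL} R.~Gill and B.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
\bibitem[Goldenshluger and Zeevi(2013)]{GZ} A.~Goldenshluger and A.~Zeevi. A linear response bandit problem. \emph{Stochastic Systems}, 2013.
\bibitem[Kannan et~al.(2018)]{KMRWW} S.~Kannan, J.~Morgenstern, A.~Roth, B.~Waggoner, and Z.~S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. \emph{NeurIPS}, 2018. arXiv:1801.03423.
\bibitem[Kim and Oh(2024)]{KO} S.-J. Kim and M.-h. Oh. Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. \emph{NeurIPS}, 2024. arXiv:2411.12878.
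\bibitem[Lai and Wei(1982)]{LW} T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 1982.
\bibitem[Mendelson(2015)]{Men} S.~Mendelson. Learning without concentration. \emph{Journal of the ACM}, 2015.
\bibitem[Raghavan et~al.(2023)]{RSVW} M.~Raghavan, A.~Slivkins, J.~Wortman Vaughan, and Z.~S. Wu. Greedy algorithm almost dominates in smoothed contextual bandits. \emph{SIAM Journal on Computing}, 2023. arXiv:2005.10624.
\bibitem[Sivakumar et~al.(2020)]{SWB} V.~Sivakumar, Z.~S. Wu, and A.~Banerjee. Structured linear contextual bandits: A sharp and geometric smoothed analysis. \emph{ICML}, 2020. arXiv:2002.11332.
\end{thebibliography}

\appendix

\section{Probability Tools and Inequalities}

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$. Let $(\mathcal G_j)$ be a filtration.

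\begin{lemma}\label{lem:sums}
Let $X_j\in[0,B]$ be $\mathcal G_{j+1}$-measurable, and let $\bar X_j=\E[X_j\mid\mathcal G_j]$. Each of the following holds with probability $1-\delta$ for all $m$ simultaneously:
\[
\sum_{j\le m}X_j\le2\sum_{j\le m}\bar X_j+B\ln\frac1\delta,\qquad\sum_{j\le m}\bar X_j\le2\sum_{j\le m}X_j+2B\ln\frac1\delta .
\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. So $\exp(\sum_j(X_j-2\bar X_j)/B)$ and $\exp(\sum_j(\bar X_j/2-X_j)/B)$ are supermartingales.
\end{proof}

\begin{lemma}\label{lem:eig}
Let $\chi_j\in\{0,1\}$ be $\mathcal G_j$-measurable, and let $x_j\in\mathbb R^d$ be $\mathcal G_{j+1}$-measurable. Suppose that whenever $\chi_j=1$, every unit vector $u$ has $\Prob(|u\cdot x_j|\ge\tau\mid\mathcal G_j)\ge1/2$. Put $N_m=\sum_{j\le m}\chi_j$ and $V_m=\sum_{j\le m}\chi_jx_jx_j^\top$, and fix $K\ge\tau$. With probability $1-\delta$, we have $\lmin(V_m)\ge\tau^2N_m/16$ for all $m$ such that
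\[
N_m\ge8d\ln(9K/\tau)+8\ln(1/\delta)\qquad\text{and}\qquad\tr V_m\le K^2N_m .
\]
\end{lemma}
\begin{proof}
Take a $\tau/(4K)$-net of the unit sphere with at most $(9K/\tau)^d$ points. For $u$ in the net, let $Y_m=\sum_{j\le m}\chi_j\ind{|u\cdot x_j|\ge\tau}$. Since $(1+e^{-1})/2\le e^{-3/8}$, the process $\exp(3N_m/8-Y_m)$ is a supermartingale. By a union bound, with probability $1-\delta$ we have $Y_m\ge N_m/4$ for all net points and all $m$ as in the statement. Then $\|V_m^{1/2}u\|\ge\tau\sqrt{N_m}/2$ on the net. Since $\|V_m^{1/2}\|\le K\sqrt{N_m}$, passing to an arbitrary unit vector loses at most $\tau\sqrt{N_m}/4$.
\end{proof}

When this lemma is applied to the pulls of arm $i$, the $\sigma$-field $\mathcal G_t$ contains the past, the means of round $t$, and $\chi_t=\ind{i^t=i}$.

\section{Proofs for Section~\ref{sec:model}}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:div}]
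Part (a) holds because $u\cdot x$ has density at most $1/(\sigma\sqrt{2\pi})$.

For the other parts, condition further on the contexts of all arms except $i$. Up to a null set, the event $i^t=i$ is either empty or of the form $G\ge z_i$. Here $G=v\cdot g_i^t$ with $v=\bh_i^t/\|\bh_i^t\|$; if $\bh_i^t=0$, take $v=e_1$ and $z_i=-\infty$. Write
\[
u\cdot x_i^t=u\cdot\mu_i^t+\sigma aG+\sigma\sqrt{1-a^2}\,H,
\]
where $a=u\cdot v$ and $H$ is a standard Gaussian independent of $G$. For $z\ge0$ we have the Mills ratio bound $\phi(z)/\bar\Phi(z)\le1+z$. So given $G\ge z_i$, the density of $G$ is at most $1+(z_i)_+$. It follows that the conditional density of $u\cdot x_i^t$ is at most $\sqrt2/\sigma$ when $|a|\le1/\sqrt2$, and at most $\sqrt2(1+(z_i)_+)/\sigma$ in all cases.

In (b), the vector $v$ is the same for all arms, and $(z_{i^t})_+\le\max_j|v\cdot g_j^t|$. This maximum has mean at most $\sqrt{2\ln(2k)}$. Averaging over the other contexts and summing over $i$ shows that $u\cdot x_{i^t}^t$ has density at most $\sqrt2(1+\sqrt{2\ln(2k)})/\sigma\le4\sqrt{\ln(2k)}/\sigma$. This proves (b).

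In (c), suppose first that $z_i\le3/\sigma$ or $|a|\le1/\sqrt2$. The conditional density is then at most $4\sqrt2/\sigma^2$, so $|u\cdot x_i^t|<\sigma^2/25$ has probability at most $8\sqrt2/25<1/2$. Otherwise $|u\cdot\mu_i^t+\sigma aG|\ge3/\sqrt2-1>1$. By the symmetry of $H$, we then have $|u\cdot x_i^t|\ge1$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ols}]
We use the recursion of \citet{LW}. Start from a positive definite matrix $\tilde V_0$ and a vector $s_0$, and set $\tilde V_j=\tilde V_{j-1}+x_jx_j^\top$ and $s_j=s_{j-1}+\eta_jx_j$. Define
\[
Q_j=s_j^\top\tilde V_j^{-1}s_j,\qquad D_j=x_j^\top\tilde V_{j-1}^{-1}s_{j-1},\qquad\ell_j=x_j^\top\tilde V_{j-1}^{-1}x_j .
\]
The Sherman--Morrison formula gives
\[
Q_j-Q_{j-1}=X_j-\frac{D_j^2}{1+\ell_j},\qquad X_j=q_j\eta_j^2+2w_j\eta_j,\qquad q_j=\frac{\ell_j}{1+\ell_j},\quad w_j=\frac{D_j}{1+\ell_j}.
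\]
Subgaussianity implies $\E e^{a\eta^2}\le(1-2a)^{-1/2}$ for $0\le a<1/2$. Conditionally on $x_j$ and the past, Cauchy--Schwarz therefore gives
\[
\E e^{X_j/8}\le(1-q_j/2)^{-1/4}e^{w_j^2/16}\le(1+\ell_j)^{1/4}\exp\Big(\frac{D_j^2}{16(1+\ell_j)}\Big).
\]
Also $\prod_{j\le m}(1+\ell_j)=\det\tilde V_m/\det\tilde V_0$. By Ville's inequality, with probability $1-\delta$, for all $m$,
\begin{equation}\label{eq:LW}
Q_m+\frac12\sum_{j\le m}\frac{D_j^2}{1+\ell_j}\le Q_0+2\ln\frac{\det\tilde V_m}{\det\tilde V_0}+8\ln\frac1\delta .
\end{equation}
For (a), take $\tilde V_0=\lambda I$ and $s_0=0$. When $V_m\succeq\lambda I$, we have $\Delta_m^\top V_m\Delta_m=s_m^\top V_m^{-1}s_m\le2Q_m$. For (b), start the recursion at time $n$ from $V_n$ and $\sum_{j\le n}\eta_jx_j$, so that $D_j=\Delta_{j-1}\cdot x_j$. In both cases, bound the determinant ratio in \eqref{eq:LW} by $(\lambda_{\max}(\tilde V_m)/\lmin(\tilde V_0))^d$.
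\end{proof}

\end{document}
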